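# On the $L_1$-Learnability of Convex Function Classes with and without Partial Information

Claude

*Autonomous unpublished manuscript*

We determine, up to at most one logarithmic factor, the least loss with which a convex function class can be learned from noise-free examples and nonadaptive linear measurements. The loss is the $L_1$ distance under a known distribution, and the class is assumed to have entropy numbers of order $k^{-\alpha}$, possibly with a logarithmic factor. If the class is invariant under a transitive action of a compact group, then $m$ independent uniform examples give loss $O(m^{-\alpha}\ln m)$ for every $\alpha>0$, and $O(m^{-\alpha})$ for $\alpha>1$. The functions need not be bounded or continuous. Without invariance the same bounds hold if the learner may choose how the examples are distributed. Conversely, $n$ measurements and $m$ examples leave a loss of order at least $(n+m)^{-\alpha}$. Thus $n$ measurements are worth $O(n)$ examples when $\alpha>1$, and $O(n\ln^{1/\alpha}n)$ examples in general. For every $\alpha<1/2$ there is an invariant class on which random measurements attain the second bound.

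*Key Words:* PAC learning; partial information; information-based complexity; metric entropy; minimax rates; convex classes.

## 1. INTRODUCTION

In the PAC model of Valiant [23], as extended to real-valued functions by Haussler [8], a learner sees an unknown target $g\in\mathcal F$ at $m$ random points and must produce a hypothesis $\hat h$ close to $g$. Ratsaby and Maiorov [19] added a second resource, *partial information*, consisting of $n$ linear measurements of $g$. They asked what it is worth in examples. Their bound on the $L_q$ loss is

$$I_{n,d,q}(\mathcal F)+c\sqrt{\frac{d\log^2 d\,\ln m+\ln(1/\delta)}{m}},\tag{1}$$

where $I_{n,d,q}$ is the error of approximating the targets consistent with the measurements by a class of pseudo-dimension $d$. Minimizing (1) for a Sobolev class led them to a polynomial rate of exchange between $n$ and $m$. An upper bound cannot settle this question, however. One has to know the least loss that each resource permits.

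For noisy examples the least loss is governed by metric entropy (cf. Yang and Barron [25]). Much less is known for exact examples. Suppose that $\mathcal F$ can be covered by $2^k$ balls of radius $k^{-\alpha}$. For bounded classes, the covering argument of Benedek and Itai [2] gives $L_1$ loss $O(m^{-\alpha/(1+\alpha)})$, which is never better than $1/m$. With well-chosen points and coverings in the uniform norm, Kosov and Temlyakov [11] reach the exponent $\alpha$ for convex symmetric classes when $\alpha<1/2$, and Ullrich [22] reaches $\alpha-1$. See Krieg and Ullrich [15, Section 5.2]. In $L_2$, weighted random sampling attains the rate of approximation by linear spaces [6, 12], which can be polynomially worse than the entropy rate. Sharp results for independent uniform examples are known for particular classes, such as the Sobolev classes treated by Krieg, Novak, and Sonnleitner [13].

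Three examples show what a general theorem must assume.

**Example 1** (A nonconvex class). The indicators of arcs of the circle form a rotation invariant class that can be covered by $2^k$ balls of radius exponentially small in $k$. Yet $m$ random examples leave an $L_1$ loss of order $1/m$.

**Example 2** (An ill-matched distribution). Partition the domain into sets $B_j$ of probability of order $j^{-1-\alpha}$, and take all functions with values in $[-1,1]$ that are constant on each $B_j$. This class is convex. Rounding the value on $B_j$ to accuracy $(j/k)^{1+\alpha}$ for $j\le k$ takes $O(k)$ bits and leaves an error $O(k^{-\alpha})$. But a set of probability at most $1/(2m)$ is missed by the sample at least half the time. The loss is therefore at least of order $m^{-\alpha/(1+\alpha)}$.

**Example 3** (A stronger loss). The periodic Sobolev class $W_1^r$ in $l<r$ variables is convex and translation invariant, and its entropy rate in $L_q$ is $k^{-r/l}$. The $L_q$ loss from $m$ examples is at least of order $m^{-r/l+1-1/q}$, however the points are distributed (see [13]). So for $q>1$ the entropy rate is out of reach.

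We show that, apart from a logarithm, there is no further obstacle. For every convex invariant class, independent uniform examples attain the entropy rate in $L_1$ within a factor $\ln m$. The factor disappears if $\alpha>1$, and also if the rate is measured by the scale-sensitive dimension (Theorem 1). Nonadaptive linear information cannot beat the entropy rate (Theorem 2). This determines its value in examples (Corollary 1). For $\alpha<1/2$ the logarithm is necessary (Theorem 3). We do not know whether it is necessary for $1/2\le\alpha\le1$.

## 2. THE FRAMEWORK

Let $P$ be a Borel probability measure on a compact metric space $\mathcal X$, and let $\|\cdot\|$ be the norm of $L_1(P)$. Throughout, the target class $\mathcal F\subset L_1(P)$ is convex and totally bounded. Both $\mathcal F$ and $P$ are known to the learner.

**Definition 1** (Minimax loss). A learner draws points $x_1,\dots,x_m$ and a linear operator $N:\operatorname{span}\mathcal F\to\mathbb R^n$. Their joint distribution does not depend on the target $g$. It receives $g(x_1),\dots,g(x_m)$ and $N(g)$, and outputs $\hat h\in L_1(P)$ by a measurable, possibly randomized, rule. Put

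$$R_{n,m}(\mathcal F)=\inf\ \sup_{g\in\mathcal F}\ \mathrm E\|\hat h-g\|,$$

where the infimum is over learners whose points are independent with law $P$. Define $R^*_{n,m}(\mathcal F)$ in the same way, allowing the points any joint law whose marginals are absolutely continuous with respect to $P$.

Clearly $R^*_{n,m}\le R_{n,m}$. The operator in [19] is not random, so our lower bounds apply to it.

**Definition 2** (Invariant class). The class $\mathcal F$ is *invariant* if a compact metrizable group $\Gamma$ acts continuously and transitively on $\mathcal X$, preserves $P$, and satisfies $f\circ\gamma\in\mathcal F$ for all $f\in\mathcal F$ and $\gamma\in\Gamma$.

Translation invariant classes on a torus and rotation invariant classes on a sphere are of this kind.

**Definition 3** (Entropy and shattering numbers). The *entropy number* $e_k(\mathcal F)$ is the infimum of all $\varepsilon$ such that $2^k$ balls of radius $\varepsilon$ in $L_1(P)$ cover $\mathcal F$. For a class of everywhere defined functions, $s_k(\mathcal F)$ is the supremum of all $t$ for which there are points $x_1,\dots,x_k$ with the following property: for every $\sigma\in\{-1,1\}^k$ some $v\in\mathcal F-\mathcal F$ satisfies $\sigma_iv(x_i)\ge t$ for all $i$.

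For symmetric $\mathcal F$, the number $s_k/2$ is the supremum of the margins at which the scale-sensitive dimension of [1] is at least $k$.

We consider rates

$$\varphi(k)=k^{-\alpha}\ln^\beta(k+1),\qquad \alpha>0,\ \beta\in\mathbb R .$$

**Theorem 1** (Learning from examples alone). *There is a constant $C=C(\alpha,\beta)$ such that the following hold for all $m\ge1$.*

(a) *If $e_k(\mathcal F)\le\varphi(k)$ for all $k\ge1$, then $R^*_{0,m}(\mathcal F)\le C\varphi(m)\ln(m+1)$. If $\mathcal F$ is invariant, the same bound holds for $R_{0,m}(\mathcal F)$.*

(b) *If in addition $\alpha>1$, both bounds in* (a) *hold without the factor $\ln(m+1)$.*

(c) *If $\mathcal F$ is an invariant class of uniformly bounded Borel functions and $s_k(\mathcal F)\le\varphi(k)$ for all $k\ge1$, then $R_{0,m}(\mathcal F)\le C\varphi(m)$.*

*Remark.* An expected loss $\varepsilon$ gives a PAC guarantee in the usual way. Run the learner $O(\ln(1/\delta))$ times and select an output that is within $6\varepsilon$ of most of the outputs. Its loss is at most $9\varepsilon$ with probability at least $1-\delta$. In (a) and (b) the output may also be rounded to a net of $2^m$ functions, which has pseudo-dimension at most $m$. Thus one may take $d=m$, and no estimation term like that of (1) appears.

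## 3. LEARNING FROM EXAMPLES ALONE

The proof of Theorem 1 first reduces the problem to a random target. It then shows that it suffices to control the *mean* posterior error at *most* points. Convexity enters in the last step, where this control is obtained in two different ways.

In (a) and (b) we divide $\mathcal F$ by 3. It then contains, for each $k$, a $\varphi(k)$-net of at most $2^k$ elements. Its diameter $D$ is at most $4\varphi(1)$, since each segment in $\mathcal F$ is covered by two balls of radius $\varphi(1)$. In (c) we have $D\le s_1\le\varphi(1)$. Fix $m$ and put $\tau=\min_{d\le m}\varphi(d)$.

### Reduction to a random target

For every $\theta>0$ there is a linear contraction $T$ of $L_1(P)$ with $\|f-Tf\|\le\theta$ on $\mathcal F$, whose range is a finite-dimensional space of bounded functions on which $\|\cdot\|$ is a norm. In general we take the conditional expectation on a suitable finite partition.

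When bounding $R_{0,m}$ for an invariant class we take instead

$$Tf(x)=\int_\Gamma\kappa(\gamma)f(\gamma^{-1}x)\,d\gamma .$$

Here $\kappa\ge0$ is a conjugation invariant trigonometric polynomial of integral 1, with nearly all its mass close to the identity. Such polynomials exist by the Peter–Weyl theorem. This operator commutes with $\Gamma$. It does not increase $s_k$, because the values of $Tv$ on a finite set are an average of the values of translates of $v$.

We call the closure $\mathcal F'$ of $T\mathcal F$ a *regularization* of $\mathcal F$. It is compact and convex and inherits our hypotheses.

A *weight* is a Borel function $w\ge1/2$ with $\int w\,dP=1$. A *$w$-example* of $f$ is a pair

$$(x,y),\qquad x\sim wP,\qquad y=f(x)/w(x)+\tau\xi,$$

where $\xi$ is independent and uniform on $[-1,1]$. The learner adds this small noise itself. A *plan* is a finite list of weights, with one independent example drawn for each.

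Given a prior on $\mathcal F'$ and a plan, let $f$ be drawn from the prior. Let $f'$ be drawn from the posterior, conditionally independently of $f$ given the examples. The *error* of the plan is $\mathrm E\|f-f'\|$.

**Lemma 1.** *If every prior on every regularization admits a plan of length at most $m$ and error at most $\rho$, then $R^*_{0,m}(\mathcal F)\le\rho$. If $\mathcal F$ is invariant and every invariant prior admits such a plan with all weights equal to 1, then $R_{0,m}(\mathcal F)\le\rho$.*

*Proof.* Let $\mathcal F_0$ be a finite $\theta$-net of $\mathcal F'$. Consider learners that select at random one of finitely many plans of length at most $m$ and output a randomized element of $\mathcal F'$. Their vectors of expected losses on $\mathcal F_0$ form a convex set. For every prior on $\mathcal F_0$, outputting $f'$ has average loss at most $\rho$. By the separation theorem, some learner has expected loss at most $\rho+\theta$ at every point of $\mathcal F_0$.

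In the invariant case we allow only the weight 1. Given a prior on $\mathcal F_0$, the learner draws $\gamma$ from Haar measure and treats $(\gamma^{-1}x_i,y_i)$ as examples of $f\circ\gamma$, which has an invariant law. It composes its posterior draw with $\gamma^{-1}$. The average loss is again at most $\rho$, and separation applies as before.

Every $g\in\mathcal F$ is within $2\theta$ of some $f\in\mathcal F_0$. The laws of a $w$-example of $g$ and of $f$ differ in total variation by at most $\|g-f\|/(2\tau)$. The expected loss at $g$ is therefore at most $\rho+3\theta+Dm\theta/\tau$. Let $\theta\to0$. ∎

From now on we fix a regularization and a prior, and put $\mathcal K=\mathcal F'-\mathcal F'$. This set is compact, convex and symmetric. In (a) and (b) it has a $2\varphi(d)$-net of at most $4^d$ elements for each $d$.

### From most points to all points

For a fixed list $S$ of sample points, with their weights, let

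$$u(S,x)=\mathrm E\big[\,|f(x)-f'(x)|\ \big|\ S\,\big].$$

We use three facts.

First, adding points to $S$ cannot increase $u(S,x)$. This follows from the identity

$$u(S,x)=2\int_{\mathbb R}\mathrm E\operatorname{Var}\big(1_{\{f(x)>z\}}\mid\text{labels on }S\big)\,dz .$$

Second, conditionally on $S$, each of $f$ and $f'$ has the prior as its law. So each of them separately is independent of the sample points.

Third, $|f(x_i)-f'(x_i)|\le2\tau w(x_i)$ almost surely at a sample point $x_i$ with weight $w$.

We say that $k$ examples are *$(t,\eta)$-accurate* if, for every weight $w$,

$$\Pr\{u(S,x)>t\,w(x)\}\le\eta,$$

where $S$ consists of the points of $k$ $w$-examples and $x\sim wP$ is independent of them.

The next step samples in proportion to the current error. A similar device is used for leverage scores in [5].

**Lemma 2.** *If $k$ examples are $(t,\eta)$-accurate, then a plan of error $a$ can be extended by $k$ weights to a plan of error at most $t+2\eta a$. If the prior is invariant and the old weights equal 1, so do the new ones.*

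*Proof.* We may assume $a>0$. Let $S$ be the old sample and $U(x)=\mathrm E\,u(S,x)$, so that $\int U\,dP=a$. Draw a new sample $S'$ of size $k$ with weight $w=(1+U/a)/2$. By monotonicity,

$$u(S\cup S',x)\le t\,w(x)+u(S,x)\,1_{\{u(S',x)>tw(x)\}} .$$

Take expectations, using the independence of $S$ and $S'$ and the bound $U\le2aw$, and integrate over $x$. In the invariant case $U$ is constant by transitivity, so $w=1$. ∎

We also need two elementary estimates. Let $\nu_k$ be the empirical measure of $k$ independent points with law $\nu$. For any family of $M$ sets $A$,

$$\mathrm E\max_A\big(\nu(A)-2\nu_k(A)\big)\le\frac{2\ln M}{k},\qquad
\mathrm E\max_A\big(\nu_k(A)-2\nu(A)\big)\le\frac{\ln M}{k}.\tag{2}$$

They follow from Jensen's inequality, since $e^{k(\nu(A)/2-\nu_k(A))}$ and $e^{k(\nu_k(A)-2\nu(A))}$ have expectation at most 1.

### Accuracy at every rate

A covering argument shows that the posterior error is small with high probability. It says nothing about rare large errors, which may dominate the mean. We expose these by combining many independent targets into one, in the manner of Stein [21] and Nikishin [18]. The following lemma limits how many targets are needed.

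**Lemma 3.** *Under the hypothesis of* (a), *for every $b\ge1$ there is a function $G\ge0$ with $\|G\|\le bD$ and*

$$\sup_{v\in\mathcal K}\|(|v|-G)_+\|\le\frac{16}{b}\sum_{j\le b}\varphi(j).$$

*Proof.* Put $G_0=0$. Let $v_{i+1}\in\mathcal K$ maximize $\|(|v|-G_i)_+\|$, call the maximum $r_i$, and put $G_{i+1}=\max(G_i,|v_{i+1}|)$. The $r_i$ do not increase, so $G=G_b$ satisfies

$$br_b\le r_0+\dots+r_{b-1}=\|G\|\le bD .$$

Partition $\mathcal X$ into sets $B_1,\dots,B_b$ with $G=|v_i|$ on $B_i$. The matrix $A_{ij}=\int_{B_i}v_j\operatorname{sgn}v_i\,dP$ has trace $\|G\|$. As an operator on $\ell_1^b$, it is a map taking the unit ball into $\mathcal K$, followed by a contraction. Hence the image of the complex unit ball is covered by $16^j$ balls of radius $4\varphi(j)$.

The Carl–Triebel inequality [4] states that if the image of the unit ball under an operator on a finite-dimensional complex normed space is covered by $M$ balls of radius $r$, then its $j$th largest eigenvalue in modulus satisfies $|\lambda_j|\le M^{1/(2j)}r$. Here this gives $|\lambda_j|\le16\varphi(j)$. Summing over $j$ bounds the trace, and therefore $br_b$. ∎

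**Lemma 4.** *Under the hypothesis of* (a), *for every $\eta\in(0,1)$ there is $C=C(\alpha,\beta,\eta)$ such that, for each $d\le m$, some $k\le Cd$ examples are $(C\varphi(d)\ln(d+1),\eta)$-accurate.*

*Proof.* Put $\varepsilon=\varphi(d)$. Lemma 3, with $b$ polynomial in $d$, gives $G$ with $\|(|v|-G)_+\|\le\varepsilon$ on $\mathcal K$. Choose an integer $L\ge3$ with $\|G\|/\sqrt L\le\varepsilon$ and $\ln L\le C\ln(d+1)$.

Fix a weight $w$, put $\nu=wP$, and let $S$ and $x$ be as in the definition of accuracy. Given $S$, take $L$ independent copies $(f_j,f_j')$ of $(f,f')$, and write $\Delta_j=f_j-f_j'$. Let $\zeta_1,\dots,\zeta_L$ be standard Cauchy variables, independent of each other and of everything else. For a fixed $f_0\in\mathcal F'$ define

$$v=\frac{\sum_j\zeta_j(f_j-f_0)}{\sum_j|\zeta_j|},\qquad
v'=\frac{\sum_j\zeta_j(f'_j-f_0)}{\sum_j|\zeta_j|}.$$

Both belong to $\mathcal K$, and each is independent of $(S,x)$. Let $h$ and $h'$ be their nearest points in a $2\varepsilon$-net of $\mathcal K$ with at most $4^d$ elements.

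Let $B\ge1$ be a constant. At any one point of $S\cup\{x\}$, the inequality $|v-h|\le B\varepsilon w$ fails with probability at most $2/B$. The same is true of $|v'-h'|\le B\varepsilon w$. On $S$ we also have $|v-v'|\le2\tau w\le2B\varepsilon w$. Hence the set $A=\{|h-h'|>4B\varepsilon w\}$ satisfies $\mathrm E\nu_k(A)\le4/B$.

There are at most $16^d$ possible sets $A$, so (2) gives $\mathrm E\nu(A)\le8/B+6d/k$. Consequently

$$\Pr\{|v(x)-v'(x)|>6B\varepsilon w(x)\}\le12/B+6d/k.\tag{3}$$

Conditionally on everything except the $\zeta_j$, the sum $\sum_j\zeta_j\Delta_j(x)$ has the law of $\zeta_1\sum_j|\Delta_j(x)|$. Its modulus is thus at least $B^{-1}\sum_j|\Delta_j(x)|$, except with probability $1/B$. Truncating the $|\zeta_j|$ at $BL$ and applying Markov's inequality gives $\sum_j|\zeta_j|\le BL\ln L$, except with probability $(3+\ln B)/B$. Outside these two events and that of (3),

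$$\frac1L\sum_j|\Delta_j(x)|\le6B^3\varepsilon\,w(x)\ln L.\tag{4}$$

It remains to compare this average with its conditional mean $u(S,x)$. Given $(S,x)$, the average of the variables $\min(|\Delta_j(x)|,G(x))$ has standard deviation at most $G(x)/\sqrt L$. Therefore

$$\mathrm E\,\frac{\big(u(S,x)-L^{-1}\sum_j|\Delta_j(x)|\big)_+}{w(x)}
\le\mathrm E\|(|\Delta_1|-G)_+\|+\frac{\|G\|}{\sqrt L}\le2\varepsilon .$$

By Markov's inequality and (4), we have $u(S,x)\le7B^3\varepsilon w(x)\ln L$ except with probability $(18+\ln B)/B+6d/k$. This is at most $\eta$ when $B$ and $k/d$ are large constants. ∎

### Accuracy without the logarithm

The logarithm in Lemma 4 comes from $\sum_j|\zeta_j|$. To avoid it we combine a leave-one-out argument (cf. [9]) with the following theorem of Vershynin [24, Theorem 1.4].

*There is an absolute constant $C_1$ with this property. For every symmetric convex body $Q\subset\mathbb R^b$, $b\ge12$, there is a set $I$ of at least $b/4$ coordinates such that either*

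(V1) *$\sum_{i\in I}|z_i|\le C_1|I|$ for every $z\in Q$ supported in $I$, or*

(V2) *the projection of $Q$ onto $\mathbb R^I$ contains $[-1,1]^I$.*

In [24] this is stated as a bound $Cb$ on the product of the least $\ell_1$-radii of coordinate sections of $Q$ and of its polar. We take both sections of dimension $\lceil b/4\rceil$. If the radius for the polar is at most 1, we get (V2), and otherwise (V1).

Fix a weight $w$ and points $x_1,\dots,x_k$. Call a set $I$ of indices *$t$-shattered* if for each $\sigma\in\{-1,1\}^I$ some $v\in\mathcal K$ satisfies $\sigma_iv(x_i)\ge tw(x_i)$ for all $i\in I$.

**Lemma 5.** *Let $t\ge\tau$ and $\eta k\ge24$. Suppose that, for every weight $w$, a sample of $k$ points from $wP$ contains a $t$-shattered set of size at least $\eta k/8$ with probability at most $\eta/2$. Then $k-1$ examples are $(3C_1t,\eta)$-accurate.*

*Proof.* Fix a sample $S$ with no such shattered set. Write $S_{-I}$ for $S$ without the indices in $I$, and let

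$$J=\{i:\ u(S_{-\{i\}},x_i)>3C_1t\,w(x_i)\}.$$

We claim that $|J|<\eta k/2$. Suppose not. Let $Q$ be the set of $z\in\mathbb R^J$, extended by zero outside $J$, for which some $v\in\mathcal K$ satisfies

$$|v(x_i)/w(x_i)-3tz_i|\le2\tau,\qquad1\le i\le k .$$

This is a symmetric convex body. Let $I\subset J$ be given by Vershynin's theorem. Alternative (V2) would make $I$ a $t$-shattered set, since $3t-2\tau\ge t$. So (V1) holds.

Now draw $(f,f')$ using the sample $S_{-I}$. Put $z_i=(f-f')(x_i)/(3tw(x_i))$ for $i\in I$, and $z_i=0$ otherwise. Since $|f-f'|\le2\tau w$ on $S_{-I}$, we have $z\in Q$. Taking expectations in (V1) gives

$$\sum_{i\in I}\frac{u(S_{-I},x_i)}{w(x_i)}\le3C_1t|I| .$$

By monotonicity each term on the left exceeds $3C_1t$. This contradiction proves the claim.

It follows that $\mathrm E|J|\le\eta k$ for a random sample. By exchangeability, $\Pr\{k\in J\}\le\eta$. ∎

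Entropy in $L_1(P)$ does not by itself prevent shattering, since a function of tiny norm may be large at every sample point. For $\alpha>1$, convexity rules this out.

**Lemma 6.** *Under the hypothesis of* (b) *or of* (c), *for every $\eta\in(0,1)$ there is $C=C(\alpha,\beta,\eta)$ such that, for each $d\le m$, some $k\le Cd$ examples are $(C\varphi(d),\eta)$-accurate.*

*Proof.* In case (c) take $t=3\varphi(d)$ and $k=\lceil24d/\eta\rceil$. Since $w\ge1/2$, no $d$ indices are $t$-shattered, and Lemma 5 applies.

In case (b) fix $w$, put $\nu=wP$, and define

$$p(k,t,r)=\mathrm E\max\big\{\nu_k(|v|>tw):\ v\in\mathcal K,\ \|v\|\le r\big\}.$$

For all positive integers $L$ and $d'$ we claim that

$$p(k,t,r)\le2\,p(Lk,t/L,r),\tag{5}$$

$$p(k,t,r)\le p(k,t/4,2\varphi(d'))+4r/t+2d'/k.\tag{6}$$

For (5), split $Lk$ points into $L$ blocks of size $k$, and let $v_j$ attain the maximum on block $j$. With independent random signs, $v=L^{-1}\sum_j\pm v_j$ lies in $\mathcal K$ and has norm at most $r$. At each point of block $j$ we have $|v|\ge|v_j|/L$ with probability at least $1/2$. Averaging over the signs gives (5).

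For (6), choose inside $\{v\in\mathcal K:\|v\|\le r\}$ a $4\varphi(d')$-net of at most $4^{d'}$ elements. Write $v=h+2v_1$, where $h$ is in the net, $v_1\in\mathcal K$ and $\|v_1\|\le2\varphi(d')$. Where $|v|>tw$, either $|v_1|>tw/4$ or $|h|>tw/2$. The latter set has $\nu$-measure at most $2r/t$. Now (6) follows from (2).

Fix $\alpha'\in(1,\alpha)$ and an integer $A$ with $32A^{1-\alpha'}\le1/2$. Put $L=4A$ and

$$k_j=L^jk,\qquad t_j=(4L)^{-j}t,\qquad r_j=2\varphi(A^jd),\qquad p_j=p(k_j,t_j,r_j).$$

Applying (5) and then (6), we get

$$p_j\le2p_{j+1}+8Lr_j/t_j+4^{-j}d/k .$$

Since $r_j\le CA^{-j\alpha'}\varphi(d)$, we have $2^jr_j/t_j\le C2^{-j}\varphi(d)/t$. In particular $r_j/t_j\to0$. On the finite-dimensional span of $\mathcal K$ the uniform norm is bounded by a multiple of $\|\cdot\|$, so $p_j=0$ for large $j$. Summing the recursion gives

$$p(k,t,2\varphi(d))\le C\varphi(d)/t+2d/k,\tag{7}$$

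where $C$ does not depend on the regularization.

Suppose now that $\eta k\ge96d$ and that $I$ is $t$-shattered, with $|I|\ge\eta k/8\ge12d$. One ball of radius $2\varphi(d)$ contains the witnesses of at least $2^{|I|}4^{-d}$ sign patterns. A Hamming ball of radius $|I|/4$ contains at most $2^{|I|}e^{-|I|/8}$ patterns, which is fewer. So two of these patterns differ in more than $|I|/4$ places.

Half the difference of their witnesses lies in $\mathcal K$ and has norm at most $2\varphi(d)$. Its modulus is at least $tw$ at $\eta k/32$ or more sample points. Hence such a set $I$ exists with probability at most $(32/\eta)\,p(k,t/2,2\varphi(d))$. By (7), this is at most $\eta/2$ when $k/d$ and $t/\varphi(d)$ are large constants. Lemma 5 completes the proof. ∎

*Proof of Theorem 1.* Put $\psi(d)=\varphi(d)\ln(d+1)$ in case (a), and $\psi=\varphi$ otherwise. Take $\eta=2^{-\alpha-2}$. The empty plan has error at most $D$. Extend it by Lemma 2, using Lemma 4 or Lemma 6 with $d=1,2,4,\dots,2^J$. The resulting plan has length at most $C2^J$ and error at most

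$$2^{-(\alpha+1)(J+1)}D+C\sum_{j\le J}2^{-(\alpha+1)(J-j)}\psi(2^j)\le C'\psi(2^J).$$

For an invariant prior all its weights equal 1. Choose the largest $J$ with $C2^J\le m$ and apply Lemma 1. If there is no such $J$, then $m$ is bounded and the trivial bound $D$ suffices. ∎

## 4. THE VALUE OF PARTIAL INFORMATION

A converse to Theorem 1 must deal with the fact that one exact real number can carry arbitrarily many bits. For fixed linear measurements of a symmetric class, this is done by Carl's inequality [3]. For random measurements of $\ell_p$-balls, Kunsch, Novak, and Wnuk [16] hide the target behind a perturbation drawn from the class; see also [17], and [14] for an entropy argument on convex bodies. We follow this approach, with a perturbation of maximal entropy.

In this section the constants in $O(\cdot)$ and $\asymp$ may depend on the class. Let $H(r)$ be the binary logarithm of the least number of balls of radius $r$ covering $\mathcal F$.

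**Lemma 7.** *If $R^*_{n,m}(\mathcal F)<\varepsilon$ and $\Lambda\ge2$, then*

$$H(6\varepsilon)\le H(\Lambda\varepsilon/2)+2+2(n+m)\log_2\Lambda .$$

*Proof.* Put $k=n+m$. Let $f_1,\dots,f_M\in\mathcal F$ have mutual distances in $(6\varepsilon,\Lambda\varepsilon]$. It suffices to show that $M\le4\Lambda^{2k}$.

For $z$ in the probability simplex put $f_z=\sum_jz_jf_j$, and let $\omega$ denote the randomness of the learner. Given $\omega$, the data on $f_z$ are an affine function of $z$. They are therefore determined by $\Pi_\omega z$, where $\Pi_\omega$ is the orthogonal projection onto a subspace of $\{\sum_jz_j=0\}$ of dimension $r(\omega)\le k$.

Let $Z$ be a random point of the simplex that has a bounded density and is independent of $\omega$. Let $\Phi(Z)$ be the differential entropy of $\Pi_\omega Z$ in its subspace, averaged over $\omega$. It is finite and bounded above uniformly in $Z$. Choose $Z$ with $\Phi(Z)$ within $\theta$ of the supremum.

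Let $V$ be an independent uniformly random vertex of the simplex, and put $Y=(1-1/\Lambda)V+Z/\Lambda$. Then $Y$ also has a bounded density in the simplex. Its conditional mutual information with $V$ satisfies

$$I(V;\Pi_\omega Y\mid\omega)=\Phi(Y)-\Phi(Z)+\mathrm E\,r(\omega)\ln\Lambda\le\theta+k\ln\Lambda .$$

On the other hand, $f_Y\in\mathcal F$ and $\|f_Y-f_V\|\le\varepsilon$. With probability at least $1/2$, the learner's output on $f_Y$ is within $3\varepsilon$ of $f_V$ and so identifies $V$. Fano's inequality gives $\frac12\ln M\le\theta+k\ln\Lambda+\ln2$. Let $\theta\to0$. ∎

**Theorem 2** (Linear information).

(a) *If $R^*_{k,k}(\mathcal F)=O(\varphi(k))$, then $e_k(\mathcal F)=O(\varphi(k))$.*

(b) *If $e_k(\mathcal F)\asymp\varphi(k)$, then $R^*_{n,m}(\mathcal F)\ge c\,\varphi(n+m)$ whenever $n+m\ge1$, and $R_{n,0}(\mathcal F)\asymp\varphi(n)$.*

*Proof.* (a) Lemma 7 with $\Lambda=24$ gives, for small $\varepsilon$,

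$$H(6\varepsilon)\le H(12\varepsilon)+C\varepsilon^{-1/\alpha}\ln^{\beta/\alpha}(1/\varepsilon).$$

Summing over dyadic scales gives $H(\varepsilon)=O(\varepsilon^{-1/\alpha}\ln^{\beta/\alpha}(1/\varepsilon))$, which is the assertion.

(b) Let $c_1\varphi(j)\le e_j\le c_2\varphi(j)$ and $k=n+m$. Suppose that $R^*_{n,m}<\varepsilon=4c_2\varphi(k)/\Lambda$. Then $H(\Lambda\varepsilon/2)\le k$, and Lemma 7 gives $H(6\varepsilon)\le j$ for $j=5k\lceil\log_2\Lambda\rceil$. Hence $c_1\varphi(j)\le24c_2\varphi(k)/\Lambda$. Since $\varphi(j)\ge c(j/k)^{-\alpha-1}\varphi(k)$, this is impossible when $\Lambda$ is a large constant.

For the upper bound on $R_{n,0}$ we use Indyk's measurements [10]. Take a finite partition whose conditional expectation $T$ satisfies $\|f-Tf\|\le\varphi(d)$ on $\mathcal F$. For $i\le n$ put

$$N_i(f)=\sum_A\zeta_{iA}\int_Af\,dP,$$

where $A$ runs over the cells and the $\zeta_{iA}$ are independent standard Cauchy variables. Then $N_i(f)$ has the law of $\|Tf\|$ times a standard Cauchy variable. So the median of the $|N_i(f)|$ is within a factor 2 of $\|Tf\|$, except with probability $2e^{-cn}$.

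Take an $O(\varphi(d))$-net in $\mathcal F$ of size at most $2^d$, and output the element $h$ that minimizes the median of $|N_i(g-h)|$. With $d$ a small multiple of $n$, a union bound gives expected loss $O(\varphi(d)+De^{-c'n})=O(\varphi(n))$. ∎

Theorems 1 and 2 together answer the question of [19] for convex classes in our setting.

**Corollary 1** (Rate of exchange). *Let $\mathcal F$ be convex and invariant, with $e_k(\mathcal F)\asymp\varphi(k)$. Then for $n+m\ge1$,*

$$c\,\varphi(n+m)\le R_{n,m}(\mathcal F)\le C\varphi(n+m)\ln(n+m+1).$$

*If $\alpha>1$, then*

$$R_{n,m}(\mathcal F)\asymp\varphi(n+m).\tag{8}$$

*Without invariance, both statements hold for $R^*_{n,m}$. For invariant classes of uniformly bounded Borel functions that also satisfy $s_k(\mathcal F)=O(\varphi(k))$, relation* (8) *holds for every $\alpha>0$.*

*Proof.* The lower bounds are Theorem 2(b). For the upper bounds, use only the examples if $m\ge n$, and only the measurements otherwise. ∎

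Whenever (8) holds, $O(n+m)$ examples achieve the loss of the best learner with $n$ measurements and $m$ examples. Choosing the sample points in advance also gains only a constant factor. In the remaining cases $O(k\ln^{1/\alpha}(k+1))$ examples suffice, where $k=n+m$.

The comparison can be made without knowing the entropy. Suppose that $k$ measurements and $k$ examples learn a convex invariant class with loss $O(k^{-\alpha})$. By Theorem 2(a) and Theorem 1, $m$ uniform examples alone give loss $O(m^{-\alpha}\ln m)$, and $O(m^{-\alpha})$ if $\alpha>1$.

We give two illustrations.

The periodic Sobolev class of mixed smoothness $r>1$ and integrability $1<p<\infty$ in $l$ variables has $e_k\asymp k^{-r}\ln^{(l-1)r}(k+1)$ [7, Chapter 6]. By (8), its minimax loss has this order with $k=n+m$.

The absolutely convex hull of the neurons $x\mapsto(a\cdot x)_+^s$, $|a|=1$, on the $l$-dimensional sphere is rotation invariant. For integers $s\ge1$, the entropy bound of Siegel and Xu [20] transfers to the sphere by homogeneity. It gives $e_k=O(k^{-\alpha})$ with $\alpha=\frac12+\frac{2s+1}{2l}$. These networks can therefore be learned from uniform examples with loss $O(m^{-\alpha}\ln m)$, and with loss $O(m^{-\alpha})$ if $2s+1>l$.

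## 5. A CLASS THAT NEEDS THE LOGARITHM

**Theorem 3** (Sharpness). *For every $0<\alpha<1/2$ there is a convex symmetric invariant class $\mathcal F$ with $e_k(\mathcal F)\asymp k^{-\alpha}$ such that*

$$R_{n,0}(\mathcal F)\asymp n^{-\alpha},\qquad R_{0,m}(\mathcal F)\asymp R^*_{0,m}(\mathcal F)\asymp m^{-\alpha}\ln(m+1).$$

*Proof.* Let $x$ be a uniform permutation of $\{1,\dots,q\}$, where $q\ge2$. For a $q\times q$ matrix $M$ put $f_M(x)=\sum_tM_{t,x(t)}$. Let $\mathcal G_q$ consist of all $f_M$ for which there are $a_t\ge0$ with $\sum_ta_t\le1$ and

$$|M_{ti}|\le a_tq/i\quad\text{for all }t,i.\tag{9}$$

This class is convex, symmetric, and invariant under right multiplication. Its members have norm at most $\ln(eq)$.

Let $\mathcal X$ be the product of the permutation groups of degrees $q=2^j$, $j\ge1$, with Haar measure. Define

$$\mathcal F=\Big\{\sum_{j\ge1}2^{-j\alpha}f_j(x_j):\ f_j\in\mathcal G_{2^j}\Big\}.$$

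*Entropy of one block.* Two distinct coordinates of a uniform permutation form a uniform pair of distinct values. Computing their covariances gives

$$\operatorname{Var}f_M\le\frac q{q-1}\sum_t\operatorname{Var}M_{t,x(t)} .$$

If $M$ satisfies (9) and its entries are at most $\lambda$ in modulus, it follows that

$$\operatorname{Var}f_M\le\frac2q\sum_t\int_0^\infty\min(\lambda,a_tq/z)^2\,dz\le4\lambda.\tag{10}$$

Given an integer $b\ge1$, put $\lambda=q/b$ and round each entry of $M$ toward zero to a multiple of $\lambda$. The integers $b_t=\lfloor a_tb\rfloor$ have sum at most $b$, so they can be chosen in at most $\binom{q+b}b$ ways. Given $b_t$, the rounded row $t$ can be chosen in at most $\prod_{i\le b_t}(3b_t/i)\le(3e)^{b_t}$ ways. Thus $Cb\ln(e+q/b)$ bits describe the rounded matrix.

If $b\ge q$, then by (10) the remainder is within $2\sqrt{q/b}$ of a constant.

If $b<q$, the entries of the remainder with $i\ge a_tq$ are at most 1 in modulus. By (10) they contribute a function within 2 of a constant. The other entries contribute a function of norm at most

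$$\frac1q\sum_t\int_0^{a_tq}\min(\lambda,a_tq/z)\,dz\le1+\ln(q/b).$$

In both cases the constant is at most $\ln(eq)$ in modulus.

*Entropy of $\mathcal F$.* Fix $J\ge1$ and $0<\kappa<1-2\alpha$. In block $j$ take $b=\lceil2^{J-\kappa(J-j)}\rceil$ if $j\le J$, and $b=2^{2J-j}$ if $J<j\le2J$. Discard the blocks with $j>2J$. This uses $O(2^J)$ bits. Up to an additive constant function, the error is at most a constant times

$$\sum_{j\le J}2^{-j\alpha}2^{-(1-\kappa)(J-j)/2}+\sum_{J<j\le2J}2^{-j\alpha}(j-J)+\sum_{j>2J}2^{-j\alpha}j=O(2^{-J\alpha}).$$

The additive constant is bounded, so $O(J)$ further bits describe it to the same accuracy. Hence $e_k(\mathcal F)=O(k^{-\alpha})$.

For the reverse inequality, $\mathcal G_q$ contains all the functions $\sigma_{x(1)}$ with $\sigma\in\{-1,1\}^q$. At least $e^{q/8}$ of them are at mutual distance at least $1/2$. Taking $q$ a power of 2 with $16k\le q<32k$ gives $e_k(\mathcal F)\ge ck^{-\alpha}$.

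Theorem 2 now gives the order of $R_{n,0}$, and Theorem 1 gives the upper bound on $R_{0,m}$.

*Lower bound for examples.* Choose $q=2^j$ with $2m\le q<4m$. In that block take the random target

$$g(x)=q^{-\alpha}\,\sigma_{x(t)}\,q/x(t),$$

where the index $t$ and the signs $\sigma_1,\dots,\sigma_q$ are uniform and independent. Fix any $m$ sample points and a value $i$. Each sampled permutation takes the value $i$ at exactly one position. So with probability at least $1/2$ over $t$, no sample point has $x(t)=i$, and the labels do not depend on $\sigma_i$.

In that event the expected error is at least $q^{1-\alpha}/i$ throughout the set $\{x(t)=i\}$, which has measure $1/q$. Summing over $i$ gives

$$R^*_{0,m}(\mathcal F)\ge\tfrac12q^{-\alpha}\ln q .$$

This completes the proof. ∎

## 6. CONCLUSION

For convex invariant classes with entropy numbers of order $\varphi(k)$, the minimax $L_1$ loss from exact examples and nonadaptive linear information is $\varphi(n+m)$, up to at most one logarithmic factor. When $\alpha>1$ the two resources are interchangeable at a constant rate. When $\alpha<1/2$, $n$ random measurements can be worth order $n\ln^{1/\alpha}n$ examples, and they are never worth more. The same conclusions hold for all convex classes with these entropy rates if the learner chooses the sampling distribution.

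For $1/2\le\alpha\le1$ we have removed the logarithm only for invariant classes that satisfy the shattering condition. Our learner is obtained from a minimax argument, and we make no claim about its computational cost.
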